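\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\Reg{\mathrm{Regret}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Logarithmic Switching Cost in Reinforcement Learning\\ with Any Analytic Function Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) with linear or generalized linear value functions needs only $O(\log K)$ policy switches in $K$ episodes. Qiao, Yin and Wang (2023) asked whether low switching cost remains possible for differentiable function classes. We show that it does for every class that is real analytic in its parameter and its input on a compact domain. This includes every fixed neural architecture with analytic activations and bounded weights and inputs. Under Bellman completeness, we obtain $O(H\sqrt K\log (KH))$ regret with $O(H\log K)$ switches, where $H$ is the horizon and the constants depend only on the class. Inherent Bellman error is also allowed. The main step is an elliptical potential lemma for analytic classes, which implies that all of them have eluder dimension $O(\log(1/\varepsilon))$, as linear classes do. Differentiability alone is not enough. We give a one-parameter $C^\infty$ class on which polylogarithmically many switches between deterministic policies force regret $K^{1-o(1)}$. For a class that is analytic only in its $d$ parameters, $\Omega((\log K)^d)$ switches can be necessary.
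\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A policy that controls a recommender system, a treatment plan or a robot usually has to be tested and approved before it is used. Running an approved policy for another episode costs much less than replacing it. The \emph{global switching cost} \citep{bai2019provably} counts these replacements, and the goal is to keep it small without increasing the regret.

The standard method is to replan when the determinant of a feature covariance matrix has doubled \citep{abbasi2011}. It gives $O(\log K)$ switches in linear MDPs \citep{gao2021,wang2021}. \citet{qiao2023} extended it to linear classes with low inherent Bellman error and to generalized linear models. They left open the case of \emph{differentiable function approximation} \citep{zhang2022,yin2023}, in which $Q$-values are modeled as $f(\theta,\phi(s,a))$ for a smooth nonlinear $f$.

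Such a class typically spans an infinite-dimensional space, so it has no covariance matrix. Low switching algorithms for general classes do exist \citep{kong2021,xiong2023,zhao2023}, but their bounds are stated in terms of an eluder-type dimension, which itself grows with $K$. For a class as simple as a small sigmoid network, these results do not say whether the number of switches is logarithmic. We prove that it is, and we show how much smoothness is needed.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textit{Function class} & \textit{Regret} & \textit{Switches used} & \textit{Switches necessary}\\
\hline
Linear or GLM \citep{qiao2023} & $\widetilde O(\sqrt K)$ & $O(\log K)$ & \\
\hline
\textbf{Analytic in $(\theta,x)$} & $O(\sqrt K\log K)$ & $O(\log K)$ & $\Omega(\log K/\log\log K)^\dagger$\\
 & $\widetilde O(\sqrt K)$ & $O(\log K/\log\log K)$ & \\
\hline
Uniformly analytic in $\theta$ & $\widetilde O(\sqrt K)$ & $O((\log K)^{d+1})$ & $\Omega((\log K)^d)^\ddag$\\
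$C^\infty$ in $(\theta,x)$ & $K^{1/2+o(1)}$ & $K^{o(1)}$ & $\exp(\Omega(\sqrt{\log K}))^\ddag$\\
$C^q$ in $\theta$ & $\widetilde O(K^{1/2+d/(4q)})$ & $\widetilde O(K^{d/(2q)})$ & $(K^{\Omega(d/q)})^\ddag$\\
\hline
\end{tabular}
\caption{Dependence on $K$ for a fixed Bellman-complete class $f(\theta,x)$ with $d$ parameters and a fixed horizon. Everything below the first row is proved in Theorems \ref{thm:main}, \ref{thm:lower}, \ref{thm:smoothupper} and \ref{thm:smoothlower}. Each lower bound holds for one fixed class and for deterministic policies. $\dagger$: for $\widetilde O(\sqrt K)$ regret with adversarial initial states. $\ddag$: for regret $O(K^{0.99})$, already with a fixed initial state.}
\label{tab}
\end{table}

\noindent\textbf{Our contributions.}
\begin{itemize}
\item For every analytic class on a compact domain, a doubling rule achieves $O(H\log K)$ switches and $O(H\sqrt K\log(KH))$ regret, plus a term nearly linear in the inherent Bellman error (Theorem \ref{thm:main}). We assume no identifiability, coverage, monotonicity or optimistic closure, and the initial states may be adversarial.
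\item The elliptical potential lemma holds, with a single logarithm, for every analytic class (Theorem \ref{thm:potential}). In particular, every such class has eluder dimension $O(\log(1/\varepsilon))$. This statement does not involve RL, and it can be inserted into any bound that is expressed through the eluder dimension.
\item For differentiable classes in general, the answer to the question of \citet{qiao2023} is negative (Theorem \ref{thm:smoothlower}). Logarithmic switching cost fails even for a class that is $C^\infty$ in $(\theta,x)$ and uniformly analytic in $\theta$.
\end{itemize}
Our constants come from a compactness argument and are not explicit. They must be at least exponential in $d$ for some classes (Section \ref{sec:smooth}). The results therefore describe the dependence on $K$, $H$ and the Bellman error for a given class.

\subsection{Related works}

\noindent\textbf{Low switching cost.} In tabular MDPs with a fixed initial state, the optimal dependence on $K$ is $\log\log K$ \citep{qiao2022}. For linear bandits with adversarial contexts, a nearly logarithmic number of switches is necessary \citep{ruan2021}. The closest results for nonlinear classes are those of \citet{xiong2023} and \citet{zhao2023}. The former assume a logarithmic potential inequality, their $\ell_2$-type eluder condition. The latter bound the number of switches by $H$ times the generalized eluder dimension of \citet{agarwal2023}. Our algorithm and its regret analysis follow this line of work, together with \citet{kong2021} and the confidence sets of \citet{jin2021}. The new part is the proof that analytic classes satisfy a logarithmic potential inequality.

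\noindent\textbf{Eluder dimension.} \citet{russo2013} introduced the eluder dimension and bounded it for finite domains, linear classes and generalized linear classes. \citet{li2022} study how far it goes beyond these examples, and \citet{bakhtiari2026} develop a localized version. For an analytic class, polynomial approximation gives a power of the logarithm whose exponent grows with the dimension, as for the information gain of the Gaussian kernel \citep{srinivas2010}. We know of no earlier bound for general analytic classes with an exponent independent of the dimension.

\noindent\textbf{Tools.} We use two classical facts about convergent power series. One is that an analytic family is controlled by finitely many of its Taylor coefficients \citep{denef1988,francoise1997}. The other is the Grauert--Hironaka division theorem \citep{grauert1972}. Power series with infinitesimal parameters, as in Appendix \ref{app:records}, are familiar from the model theory of fields with analytic structure \citep{cluckers2011}. Turning sums into maxima with exponential random variables is a device from sketching \citep{andoni2017}.

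\section{Problem setup}\label{sec:setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the function class, and $\widetilde O(\cdot)$ also hides powers of logarithms.

\noindent\textbf{Markov Decision Processes.} An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ of any size, a horizon $H$, transition kernels $P_h$ and random rewards with means $r_h(s,a)$. Rewards are nonnegative and sum to at most $1$ along every trajectory. All policies are deterministic and Markov. In episode $k$, the learner chooses a policy $\pi_k$, the environment chooses an arbitrary initial state $s_1^k$, and the learner observes the trajectory $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$.

\noindent\textbf{$Q$-values, Bellman operator.} The value functions of a policy $\pi$ are $V_h^\pi,Q_h^\pi$, and the optimal ones are $V_h^\star,Q_h^\star$. We set
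\[
(\mathcal T_hQ)(s,a)=r_h(s,a)+\E_{s'\sim P_h(\cdot|s,a)}\max_{a'}Q(s',a').
\]

\noindent\textbf{Regret and switching cost.} For $K\ge2$ episodes,
\[
\Reg(K)=\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big],
\qquad
N_{\rm switch}=\#\{k<K:\pi_k\ne\pi_{k+1}\}.
\]

\subsection{Analytic function approximation}

A \emph{class} consists of compact sets $\Theta\subset\R^d$ and $X\subset\R^m$ and a continuous function $f:\Theta\times X\to\R$. The learner knows the class, feature maps $\phi_h:\mathcal S\times\mathcal A\to X$, and nonempty compact sets $\Theta_h\subseteq\Theta$. For $\theta\in\Theta_h$, let
\[
Q_h(\theta)(s,a)=f(\theta,\phi_h(s,a)),\qquad V_h(\theta)(s)=\max_aQ_h(\theta)(s,a).
\]
We assume $|Q_h(\theta)|\le1$. By convention, $\Theta_{H+1}$ is a single point and $Q_{H+1}=0$.

\begin{definition}[Analytic class]
A class is \emph{analytic} if $f$ is real analytic on an open neighborhood of $\Theta\times X$.
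\end{definition}

Polynomials, exponentials, sigmoid, tanh, softplus, GELU and softmax are analytic, and so are their sums, products and compositions. The sets $\Theta_h$ need not be convex or connected. The feature maps need only be measurable, and we assume no smoothness of the MDP.

\noindent\textbf{Inherent Bellman error.} As in \citet{zanette2020} and \citet{qiao2023}, the learner knows a number $\cI\ge0$ such that
\begin{equation}\label{eq:ibe}
\min_{\theta\in\Theta_h}\big\|Q_h(\theta)-\mathcal T_hQ_{h+1}(\theta')\big\|_\infty\le\cI
\qquad\text{for all }h\in[H],\ \theta'\in\Theta_{h+1}.
\end{equation}
The case $\cI=0$ is Bellman completeness. For $H=1$, this is just realizability of the mean reward in a contextual bandit.

\noindent\textbf{The potential of a class.} For a pair $u=(\theta,\theta')\in\Theta^2$, write $g(u,x)=f(\theta,x)-f(\theta',x)$. For $\lambda>0$, define
\begin{equation}\label{eq:gamma}
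\Gamma(K,\lambda)=\sup_{x_1,\dots,x_K\in X}\ \sum_{k=1}^K\ \max_{u\in\Theta^2}\frac{g(u,x_k)^2}{\lambda+\sum_{i\le k}g(u,x_i)^2}.
\end{equation}
Up to a factor of $2$, this is the generalized eluder dimension of \citet{agarwal2023} with unit weights. For linear $f$, the elliptical potential lemma bounds it by $O(\log(2+K/\lambda))$.

\section{Main algorithm}\label{sec:alg}

Let $x_h^i=\phi_h(s_h^i,a_h^i)$. The squared Bellman loss before episode $k$ is
\[
L_h^k(\theta,\theta')=\sum_{i<k}\big(f(\theta,x_h^i)-r_h^i-V_{h+1}(\theta')(s_{h+1}^i)\big)^2 .
\]
Let $\mathcal N$ be such that each family $\{Q_h(\theta):\theta\in\Theta_h\}$ contains a $1/K$-net of itself, in the supremum norm, of size at most $\mathcal N$. If $f$ is Lipschitz in $\theta$, as analytic classes are, we can take $\log\mathcal N=O(\log K)$. Put
\begin{equation}\label{eq:beta}
\beta=\tfrac32K\cI^2+18\log(4H\mathcal N^2/\delta)+60 .
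\end{equation}

\begin{definition}[Optimistic planning]\label{def:plan}
Let $\cC^k$ be the set of $(\theta_1,\dots,\theta_H)\in\prod_h\Theta_h$ such that
\[
L_h^k(\theta_h,\theta_{h+1})\le\min_{\theta\in\Theta_h}L_h^k(\theta,\theta_{h+1})+\beta\quad\text{for all }h\in[H].
\]
Define $\bar Q_h^k(s,a)=\max_{(\theta_1,\dots,\theta_H)\in\cC^k}Q_h(\theta_h)(s,a)$.
\end{definition}

The set $\cC^k$ is compact. It is nonempty because it contains the sequence of least-squares solutions computed backward from layer $H$.

\noindent\textbf{About optimism.} The maximum in Definition \ref{def:plan} is taken separately at each $(s,a)$, so one policy serves all initial states. The function $\bar Q_h^k$ is never used as a regression target. We therefore need no closure assumption on optimistic functions.

\noindent\textbf{Algorithmic design.} For $u\in\Theta_h^2$, the quantity
\[
Z_h^k(u)=\beta+\sum_{i<k}g(u,x_h^i)^2
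\]
measures how well the data separate two parameters. Algorithm \ref{alg:main} replans when this quantity has grown by a factor $\eta$ for some pair. The choice $\eta=2$ is a doubling rule.

\begin{algorithm}[h]
\caption{Optimistic planning with pairwise doubling}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, failure probability $\delta\in(0,1)$, error bound $\cI$, threshold $\eta\ge2$. Set $\beta$ by \eqref{eq:beta}.
\FOR{$k=1,\dots,K$}
\IF{$k=1$, or $Z_h^k(u)>\eta Z_h^b(u)$ for some $h\in[H]$ and $u\in\Theta_h^2$}
\STATE Set $b=k$ and compute $\bar Q_1^b,\dots,\bar Q_H^b$.
\STATE Let $\pi_k$ be greedy for $\bar Q^b$.
\ELSE
\STATE Let $\pi_k=\pi_{k-1}$.
\ENDIF
\STATE Run $\pi_k$ for one episode and store the trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Computational efficiency.} Planning and the switching test are nonconvex problems, and we make no claim about running time. The algorithm does not need to know the constant in our bounds.

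\section{Main results}\label{sec:results}

\begin{theorem}[Main theorem]\label{thm:main}
For every analytic class there is a constant $C$, depending only on $(f,\Theta,X)$, with the following property. In every MDP satisfying \eqref{eq:ibe}, Algorithm \ref{alg:main} has
\[
N_{\rm switch}\le \frac{CH\log\big(2+\min\{K,1/\cI\}\big)}{\log\eta},
\]
and with probability at least $1-\delta$,
\[
\Reg(K)\le CH\sqrt\eta\,\Big(\sqrt K\log\frac{KH}{\delta}+\cI K\sqrt{\log(2+1/\cI)}\Big).
\]
The last term is read as $0$ when $\cI=0$.
\end{theorem}

The constant does not depend on the MDP, the horizon, the number of actions, the feature maps or the sets $\Theta_h$. Theorem \ref{thm:main} rests on the following property of analytic functions.

\begin{theorem}[Potential lemma for analytic classes]\label{thm:potential}
For every analytic class there is a constant $C$ such that
\[
\Gamma(K,\lambda)\le C\log(2+K/\lambda)\qquad\text{for all }K\ge1,\ \lambda>0 .
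\]
Consequently, the $\varepsilon$-eluder dimension of $\{f(\theta,\cdot):\theta\in\Theta\}$ on $X$ is $O(\log(2+1/\varepsilon))$.
\end{theorem}

\noindent\textbf{Optimal dependence on $K$.} For $\cI=0$ and $\eta=\max\{2,\log K\}$, Theorem \ref{thm:main} gives $\widetilde O(H\sqrt K)$ regret with $O(H\log K/\log\log K)$ switches. With a smaller budget of $N$ switches, it gives the regret exponent $\frac12+O(H/N)$. For fixed $H$, neither statement can be improved in general. The argument is that of \citet{ruan2021}, and we include a short version in our setting.

\begin{theorem}[Lower bound, after \citealp{ruan2021}]\label{thm:lower}
There is a polynomial class with $d=1$ for which the following holds, with $H=1$, two actions and $\cI=0$. If $K\ge3^{16N+18}$, then every algorithm with at most $N$ switches has
\[
\E[\Reg(K)]\ge \tfrac1{256}K^{\frac12+\frac1{16N+18}}
\]
for some instance and some sequence of initial states.
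\end{theorem}

\noindent\textbf{Application to neural networks.} Theorem \ref{thm:main} covers any fixed architecture built from analytic operations, with bounded weights and inputs. Different weights may represent the same function, and the gradient covariance may be singular. The theorem holds at these degenerate parameters with the same constant.

\noindent\textbf{Application to generalized linear models.} The theorem covers every analytic link, including links that are not monotone or have critical points. It also extends to an analytic class composed with a link whose slope lies between $\kappa_1>0$ and $\kappa_2$ in absolute value. Such a link multiplies \eqref{eq:gamma} by at most $(\kappa_2/\kappa_1)^2$ and rescales $\lambda$, and the analysis uses only $\Gamma$ and $\mathcal N$ (Proposition \ref{prop:generic}). Both settings of \citet{qiao2023} are thus included, although their bounds have the advantage of being explicit in $d$.

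\section{Proof sketch}\label{sec:sketch}

\subsection{From regret to records}

Each switch adds at least $\frac12\log\eta$ to the sum in \eqref{eq:gamma} for some layer. A standard optimism argument bounds the regret by $O(H\sqrt{\eta\beta K\Gamma}+HK\cI)$, up to a martingale term. So it suffices to bound $\Gamma$.

Divide the $i$-th square in \eqref{eq:gamma} by an independent exponential random variable. Up to a constant, the $k$-th fraction is then the probability that the $k$-th rescaled square exceeds all earlier ones by a large factor. Random weights can be treated as one more input coordinate, which preserves analyticity. This reduces Theorem \ref{thm:potential} to a deterministic statement.

\begin{theorem}[Record sequences are short]\label{thm:records}
Let $U\subset\R^p$ and $X\subset\R^m$ be compact, and let $g$ be any real analytic function on a neighborhood of $U\times X$. There is $C\ge1$ with the following property. If $\varepsilon>0$ and the points $(u_t,x_t)\in U\times X$ satisfy
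\[
|g(u_t,x_t)|\ge C\max\Big\{\varepsilon,\ \max_{i<t}|g(u_t,x_i)|\Big\}\qquad\text{for all }t\in[T],
\]
then $T\le C\log(2+1/\varepsilon)$.
\end{theorem}

\subsection{A substitute for the determinant}

For bilinear $g$, Theorem \ref{thm:records} follows from the growth of a determinant, which is a product of pivots in Gaussian elimination. We construct pivots for analytic $g$.

Regard each past input $y$ as a function $g(\cdot,y)$ of the parameter. We combine these functions using bounded \emph{analytic functions} as coefficients, where linear algebra would use constants. If $g(\cdot,x)$ is such a combination of a bounded number of past functions, then it is small wherever they are all small, so $x$ is not a record. A pivot is the largest leading Taylor coefficient that combinations of a given form can produce at a given monomial.

Suppose that adding $x$ doubles no pivot. Then the past functions can match the leading term of $g(\cdot,x)$. Division of power series removes that monomial and all its multiples at once, and we repeat with the remainder. By Dickson's lemma the process stops after finitely many steps, even though there are infinitely many monomials. Hence $x$ is not a record. A compactness argument shows that finitely many pivots suffice for all data sets. Each of them can double only $O(\log(1/\varepsilon))$ times above the level $\varepsilon$.

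\section{Extension to differentiable function approximation}\label{sec:smooth}

We now weaken the regularity of $f$. In this section $\Theta=[0,1]^d$ and $\cI=0$. A class is \emph{$C^q$ in $\theta$} if its derivatives in $\theta$ up to order $q\ge1$ exist and are continuous on $\Theta\times X$. The differentiable classes of \citet{yin2023} correspond to $q=3$. A class is \emph{uniformly analytic in $\theta$} if the functions $f(\cdot,x)$ extend holomorphically to one complex neighborhood of $\Theta$, with one bound for all $x\in X$.

\subsection{Upper bounds}

Polynomial approximation gives the following baseline.

\begin{theorem}\label{thm:smoothupper}
Let $M=K^{d/(2q)}$ if the class is $C^q$ in $\theta$, and let $M=(\log K)^d$ if it is uniformly analytic in $\theta$. Algorithm \ref{alg:main} with $\eta=2$ makes $O(HM\log K)$ switches. With probability at least $1-\delta$, its regret is $O(H\sqrt{MK}\log(KH/\delta))$.
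\end{theorem}

For a $C^\infty$ class this applies with every $q$, giving $K^{o(1)}$ switches and regret $K^{1/2+o(1)}$.

\subsection{Lower bounds}

\begin{theorem}[Differentiability is not enough]\label{thm:smoothlower}
Fix $d,q\ge1$ and $\gamma>q$. In each case below there is a single class, independent of $K$ and $N$, with the following property. For every $K$, every $N\ge2$ and every algorithm with at most $N$ switches, some instance with $H=1$, one state and $\cI=0$ has the stated regret with probability at least $1/2$.
\begin{enumerate}
\item[(a)] The class is $C^q$ in $\theta$, and $\Reg(K)=\Omega(KN^{-\gamma/d})$.
\item[(b)] The class is $C^\infty$ in $(\theta,x)$, and $\Reg(K)\ge K\exp(-O(\log^2N))$.
\item[(c)] The class is $C^\infty$ in $(\theta,x)$ and uniformly analytic in $\theta$, and $\Reg(K)\ge K\exp(-O(N^{1/d}))$.
\end{enumerate}
\end{theorem}

\noindent\textbf{The cost of limited adaptivity.} On the class in (b), regret $K^{1/2+o(1)}$ is achievable, yet polylogarithmic switching cost forces regret $K^{1-o(1)}$. This happens already with one parameter.

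\noindent\textbf{Analyticity in the input is needed.} On the class in (c), regret $O(K^{0.99})$ requires $\Omega((\log K)^d)$ switches. For $d\ge2$, no argument that uses only regularity in $\theta$ can therefore prove Theorem \ref{thm:main}.

\noindent\textbf{Dependence on $d$.} The same construction gives an analytic class on which sublinear regret requires at least $2^{d-1}$ switches (Appendix \ref{app:smoothlower}). The constant in Theorem \ref{thm:main} cannot be polynomial in $d$ in general.

\section{Conclusion and future work}

The doubling rule gives logarithmic switching cost for every analytic function class, because every such class satisfies a logarithmic potential lemma. Infinite differentiability does not suffice, even together with analyticity in the parameter.

Three questions remain. The first is to make the constant explicit for standard architectures. The second is the optimal switching cost of analytic classes when the initial state is fixed, where Theorem \ref{thm:main} holds but Theorem \ref{thm:lower} does not apply. The third is to close the gaps between Theorems \ref{thm:smoothupper} and \ref{thm:smoothlower}.

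\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}

We first prove a guarantee that holds for every class.

\begin{proposition}\label{prop:generic}
Assume \eqref{eq:ibe} and let $\Gamma=\Gamma(K,\beta)$. Algorithm \ref{alg:main} has $N_{\rm switch}\le2H\Gamma/\log\eta$. With probability at least $1-\delta$,
\[
\Reg(K)\le H\sqrt{12\eta\beta K\Gamma}+2HK\cI+3\sqrt{HK\log(2/\delta)} .
\]
\end{proposition}

For an analytic class, $\beta=O(\log(KH/\delta)+K\cI^2)$ and $K/\beta\le\min\{K,\cI^{-2}\}$. Theorem \ref{thm:potential} then gives $\Gamma=O(\log(2+\min\{K,1/\cI\}))$. Substituting these bounds in Proposition \ref{prop:generic} proves Theorem \ref{thm:main}.

To prove the proposition, put
\[
\sigma_h^k=\max_{u\in\Theta_h^2}\frac{g(u,x_h^k)^2}{Z_h^{k+1}(u)} .
\]
Then $\sum_k\sigma_h^k\le\Gamma$ for each $h$. Also $\sigma_h^k\le4/\beta\le1/2$, because $|g(u,x_h^k)|\le2$ for $u\in\Theta_h^2$.

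\subsection{Proof of switching cost bound}

Let $b<k$ be consecutive update times, and let $(h,u)$ trigger the update at $k$. Since $-\log(1-t)\le2t$ on $[0,1/2]$,
\[
\log\eta<\sum_{i=b}^{k-1}\log\frac{Z_h^{i+1}(u)}{Z_h^i(u)}
\le\sum_{i=b}^{k-1}-\log(1-\sigma_h^i)\le2\sum_{i=b}^{k-1}\sum_{h'=1}^H\sigma_{h'}^i .
\]
These time intervals are disjoint. Summing over them gives $N_{\rm switch}\log\eta\le2H\Gamma$. \qed

\subsection{Proof of regret bound}

For $\theta'\in\Theta_{h+1}$, let $\Pi_h(\theta')\in\Theta_h$ attain the minimum in \eqref{eq:ibe}. Define $\theta_h^\star=\Pi_h(\theta_{h+1}^\star)$ backward from $h=H$. Since $\mathcal T_h$ is nonexpansive, $\|Q_1(\theta_1^\star)-Q_1^\star\|_\infty\le H\cI$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, the following hold for all $k\in[K]$. First, $(\theta_1^\star,\dots,\theta_H^\star)\in\cC^k$. Second, $Z_h^k\big(\theta_h,\Pi_h(\theta_{h+1})\big)\le11\beta$ for all $(\theta_1,\dots,\theta_H)\in\cC^k$ and all $h$.
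\end{lemma}

\begin{proof}
For fixed $h$, $\theta\in\Theta_h$ and $\theta'\in\Theta_{h+1}$, define
\begin{align*}
\Delta_i&=\big(Q_h(\theta)-\mathcal T_hQ_{h+1}(\theta')\big)(s_h^i,a_h^i),\\
\zeta_i&=r_h^i+V_{h+1}(\theta')(s_{h+1}^i)-\big(\mathcal T_hQ_{h+1}(\theta')\big)(s_h^i,a_h^i).
\end{align*}
Given the history up to $(s_h^i,a_h^i)$, the variable $\zeta_i$ has mean zero and lies in an interval of length $3$. By Hoeffding's lemma, $\exp(t\sum_{i<k}\Delta_i\zeta_i-\frac98t^2\sum_{i<k}\Delta_i^2)$ is a supermartingale in $k$. Take $t=\pm2/9$ and $\ell=\log(4H\mathcal N^2/\delta)$. By the maximal inequality and a union bound, with probability at least $1-\delta/2$,
\[
\Big|\sum_{i<k}\Delta_i\zeta_i\Big|\le\frac14\sum_{i<k}\Delta_i^2+\frac92\ell
\]
for all $k$, all $h$ and all $\theta,\theta'$ in the nets. Moving arbitrary parameters to the nets changes each of $\Delta_i,\zeta_i$ by at most $2/K$, and both are at most $3$ in absolute value. So the inequality holds for all parameters after adding $15$ to its right side.

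Let $\beta_0=9\ell+30$, so that $\beta=\frac32K\cI^2+2\beta_0$. Since $L_h^k(\theta,\theta')=\sum_{i<k}(\Delta_i-\zeta_i)^2$, we get
\begin{equation}\label{eq:sandwich}
\frac12\sum_{i<k}\Delta_i^2-\beta_0\ \le\ L_h^k(\theta,\theta')-\sum_{i<k}\zeta_i^2\ \le\ \frac32\sum_{i<k}\Delta_i^2+\beta_0 .
\end{equation}
The $\zeta_i$ do not depend on $\theta$. The middle term of \eqref{eq:sandwich} is at least $-\beta_0$ for every $\theta$, and at most $\frac32K\cI^2+\beta_0$ for $\theta=\Pi_h(\theta')$. This proves the first claim.

For a member of $\cC^k$, the middle term at $(\theta_h,\theta_{h+1})$ is therefore at most $\frac32K\cI^2+\beta_0+\beta$. Hence $\sum_{i<k}\Delta_i^2\le4\beta$, and
\[
Z_h^k\big(\theta_h,\Pi_h(\theta_{h+1})\big)\le\beta+2\cdot4\beta+2K\cI^2\le11\beta.\qedhere
\]
\end{proof}

Assume the event of Lemma \ref{lem:conf}. Fix $k$, let $b\le k$ be the latest update, and write $\bar V_h^b=\max_a\bar Q_h^b(\cdot,a)$, with $\bar Q_{H+1}^b=0$. The first claim of the lemma gives $\bar V_1^b\ge V_1^\star-H\cI$ at every state.

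Let $(\theta_1,\dots,\theta_H)\in\cC^b$ attain $\bar Q_h^b(s_h^k,a_h^k)$, and put $u=(\theta_h,\Pi_h(\theta_{h+1}))$. By the switching rule and the second claim,
\[
g(u,x_h^k)^2\le\sigma_h^kZ_h^{k+1}(u)\le\sigma_h^k\big(\eta Z_h^b(u)+4\big)\le12\eta\beta\sigma_h^k .
\]
We have $Q_{h+1}(\theta_{h+1})\le\bar Q_{h+1}^b$ everywhere. Together with \eqref{eq:ibe}, this gives
\[
\bar V_h^b(s_h^k)=Q_h(\theta_h)(s_h^k,a_h^k)\le(\mathcal T_h\bar Q_{h+1}^b)(s_h^k,a_h^k)+\cI+\sqrt{12\eta\beta\sigma_h^k}.
\]
Thus $D_h^k=\bar V_h^b-V_h^{\pi_k}$ satisfies
\[
D_h^k(s_h^k)\le\E_{s'\sim P_h(\cdot|s_h^k,a_h^k)}D_{h+1}^k(s')+\cI+\sqrt{12\eta\beta\sigma_h^k}.
\]
The function $D_{h+1}^k$ is determined before episode $k$ and takes values in $[-2,1]$. Replace each expectation by $D_{h+1}^k(s_{h+1}^k)$. By the Azuma--Hoeffding inequality, the total error is at most $3\sqrt{HK\log(2/\delta)}$ with probability at least $1-\delta/2$. Now sum over $h$ and $k$, and use $\sum_k\sqrt{\sigma_h^k}\le\sqrt{K\Gamma}$ and $\Reg(K)\le HK\cI+\sum_kD_1^k(s_1^k)$. This proves Proposition \ref{prop:generic}. \qed

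\section{Proof of Theorem \ref{thm:potential}}

\subsection{Proof of Theorem \ref{thm:records}}\label{app:records}

\noindent\textbf{Power series.} Let $z=(z_1,\dots,z_p)$, and let $\xi$ denote any finite list of further variables. For a power series $F$, let $\|F\|_\rho$ be the sum of the absolute values of its terms when every variable equals $\rho$. This norm is submultiplicative. The ring $\R\{z,\xi\}$ consists of the series with $\|F\|_\rho<\infty$ for some $\rho>0$. For a series $v$ in $z$, let $[v]_\alpha$ be its coefficient of $z^\alpha$.

Fix positive numbers $\omega_1,\dots,\omega_p$ that are linearly independent over $\mathbb Q$. Write $\nu\prec\alpha$ if $\langle\omega,\nu\rangle<\langle\omega,\alpha\rangle$. This is a total order on $\N^p$ in which every element has finitely many predecessors.

For $(u,x)\in U\times X$, let $g_{u,x}$ be the Taylor series of $z\mapsto g(u+z,x)$. By compactness, there is $\rho_0>0$ such that $\sup_{u,x}\|g_{u,x}\|_{\rho_0}<\infty$ and $g_{u,x}(z)=g(u+z,x)$ whenever $\|z\|_\infty\le\rho_0$.

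\begin{definition}[Pivots]\label{def:pivot}
A \emph{pattern} $\tau$ consists of a point $u_0\in U$, a radius $\rho\in(0,\rho_0]$, series $F_1,\dots,F_l\in\R\{z,\xi\}$ with $l\ge1$ and $\|F_i\|_\rho<\infty$, an exponent $\alpha\in\N^p$, and a number $M>0$.

For a finite set $Y\subseteq X$ and an integer $j\ge1$, the \emph{pivot} $P_{\tau,j}(Y)$ is the supremum of $|[v]_\alpha|$ over all series
\begin{equation}\label{eq:form}
v(z)=\sum_{i=1}^lF_i(z,\xi)\,g_{u_0,y_i}(z),\qquad y_1,\dots,y_l\in Y,\quad\|\xi\|_\infty\le\rho/2,
\end{equation}
that satisfy
\begin{equation}\label{eq:dominant}
\|v\|_\rho\le M\,|[v]_\alpha|
\qquad\text{and}\qquad
|[v]_\nu|\le|[v]_\alpha|/j\quad\text{for all }\nu\prec\alpha .
\end{equation}
The supremum of the empty set is $0$.
\end{definition}

Each pivot is nondecreasing in $Y$. It is also bounded by a constant that does not depend on $Y$, namely $\rho^{-|\alpha|}\sum_i\|F_i\|_\rho\cdot\sup_x\|g_{u_0,x}\|_{\rho_0}$.

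\begin{lemma}[Finitely many pivots detect every record]\label{lem:detect}
There are a finite set $S$ of patterns and an integer $L\ge1$ with the following property. Suppose that $Y\subseteq X$ is finite, $(u,x)\in U\times X$, $\varepsilon>0$, and
\[
|g(u,x)|\ge L\max\Big\{\varepsilon,\ \max_{y\in Y}|g(u,y)|\Big\}.
\]
Then $P_{\tau,j}(Y\cup\{x\})>2\max\{\varepsilon,P_{\tau,j}(Y)\}$ for some $\tau\in S$ and $j\in[L]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:records}, given Lemma \ref{lem:detect}]
Let $B$ bound the pivots of all patterns in $S$, and define
\[
\Psi(Y)=\sum_{\tau\in S}\sum_{j\in[L]}\log_2\max\{1,P_{\tau,j}(Y)/\varepsilon\}.
\]
Every term is nondecreasing in $Y$, and $0\le\Psi\le|S|L\log_2(1+B/\varepsilon)$. If $C\ge L$, then adding $x_t$ to $\{x_1,\dots,x_{t-1}\}$ raises some term by more than $1$. So $T\le|S|L\log_2(1+B/\varepsilon)$. For a large enough $C$, this is at most $C\log(2+1/\varepsilon)$ for all $\varepsilon>0$.
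\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:detect}]
Suppose that the lemma is false. Let $\mathcal D$ be the set of all pairs $n=(S_n,L_n)$, where $S_n$ is a finite set of patterns and $L_n\ge1$ is an integer. For each $n\in\mathcal D$, choose a counterexample $(Y_n,u_n,x_n,\varepsilon_n)$. With $Y_n'=Y_n\cup\{x_n\}$, this means that
\begin{align}
|g(u_n,x_n)|&\ge L_n\max\Big\{\varepsilon_n,\ \max_{y\in Y_n}|g(u_n,y)|\Big\},\label{eq:isrecord}\\
P_{\tau,j}(Y_n')&\le2\max\{\varepsilon_n,P_{\tau,j}(Y_n)\}\qquad\text{for all }\tau\in S_n,\ j\in[L_n].\label{eq:nodouble}
\end{align}

The sets $\{n:S_n\supseteq S,\ L_n\ge L\}$ have the finite intersection property. Fix an ultrafilter on $\mathcal D$ that contains all of them. We say that a statement holds for \emph{almost all} (a.a.) $n$ if it holds on a member of the ultrafilter, and we take all limits along the ultrafilter. We use these standard properties:
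\begin{itemize}
\item Any statement or its negation holds for a.a.\ $n$.
\item Finitely many statements that each hold for a.a.\ $n$ hold together for a.a.\ $n$.
\item Every family that lies in a compact set for a.a.\ $n$ has a limit.
\end{itemize}
A real family is called \emph{bounded} if it lies in a fixed bounded interval for a.a.\ $n$. By construction, $\lim L_n=\infty$, and each pattern belongs to $S_n$ for a.a.\ $n$. Put $u_0=\lim u_n\in U$, and abbreviate $g_y=g_{u_0,y}$.

\noindent\textbf{Step 1: a ring of families.} Let $\cR$ consist of the families $v=(v_n)$ of power series in $z$ that can be written as
\[
v_n(z)=F(z,\xi_n)\ \text{ for a.a. }n,\qquad\text{with }F\in\R\{z,\xi\}\text{ and }\lim\xi_n=0 .
\]
Families that agree for a.a.\ $n$ are identified. The series $F$ and the length of $\xi$ may depend on $v$, but not on $n$. By concatenating parameter lists, we can write finitely many members of $\cR$ with a common $\xi_n$. Hence $\cR$ is a ring. It has the following properties.
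\begin{enumerate}
\item[(R1)] It contains every bounded real family $(c_n)$. Indeed, $c_n=c+\xi_n$ with $c=\lim c_n$.
\item[(R2)] It contains $(g_{y_n})$ for every family $y_n\in X$. To see this, expand $g$ around $(u_0,\lim y_n)$. This is where analyticity in $x$ is used.
\item[(R3)] If $v\in\cR$, then $\|v_n\|_\rho$ is bounded for all small enough $\rho>0$. In particular, each coefficient of $v_n$ is bounded. The coefficientwise limit of $v_n$ is $F(z,0)$.
\end{enumerate}
Let $J$ be the ideal of $\cR$ generated by all families $(g_{y_n})$ with $y_n\in Y_n$ for a.a.\ $n$. Define $J'\supseteq J$ in the same way from $Y_n'$. We will show that
\begin{equation}\label{eq:goal}
(g_{x_n})\in J+(\varepsilon_n)\cdot\cR .
\end{equation}

\noindent\textbf{Step 2: every nonzero family has a leading term.} Say that $v\in\cR$ has \emph{order} $\alpha$ if the following hold: $[v_n]_\alpha\ne0$ for a.a.\ $n$; the normalized family $\widehat v=(v_n/[v_n]_\alpha)$ belongs to $\cR$; and $\lim[\widehat v_n]_\nu=0$ for all $\nu\prec\alpha$. We claim that every nonzero $v\in\cR$ has an order.

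Write $v_n=F(z,\xi_n)$ and $F=\sum_\nu a_\nu(\xi)z^\nu$. By Lemma \ref{lem:finite}, $F=\sum_{\nu\in E}a_\nu(\xi)B_\nu(z,\xi)$ for a finite set $E$ and series $B_\nu\in\R\{z,\xi\}$. Let $c_n=\max_{\nu\in E}|a_\nu(\xi_n)|$. Since $v\ne0$, we have $c_n>0$ for a.a.\ $n$. By (R1), the family
\[
\frac{v_n}{c_n}=\sum_{\nu\in E}\frac{a_\nu(\xi_n)}{c_n}\,B_\nu(z,\xi_n)
\]
belongs to $\cR$. Its limit is nonzero, because $\max_{\nu\in E}|[v_n/c_n]_\nu|=1$ and $E$ is finite. Let $\alpha$ be the least exponent that occurs in this limit. Then $c_n/[v_n]_\alpha$ is bounded, and multiplying by it shows that $v$ has order $\alpha$.

\noindent\textbf{Step 3: leading terms of $J'$ occur in $J$.} Suppose that $v\in J'$ has order $\alpha$, and that $|[v_n]_\alpha|>2\varepsilon_n$ for a.a.\ $n$. We claim that some $w\in J$ has order $\alpha$ and satisfies
\begin{equation}\label{eq:match}
|[w_n]_\alpha|\ge\tfrac14|[v_n]_\alpha|\quad\text{for a.a. }n .
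\end{equation}

By the definition of $J'$, we can write $v_n=\sum_{i=1}^lF_i(z,\xi_n)g_{y_{i,n}}$ with $y_{i,n}\in Y_n'$ and $\lim\xi_n=0$. Using (R3) for $\widehat v$, choose $\rho\le\rho_0$ and $M$ such that all $\|F_i\|_\rho$ are finite and $\|\widehat v_n\|_\rho\le M$ for a.a.\ $n$. These data, with $u_0$ and $\alpha$, form a pattern $\tau$ that does not depend on $n$.

Let $j_n$ be the largest $j\in[L_n]$ such that $|[\widehat v_n]_\nu|\le1/j$ for all $\nu\prec\alpha$. There are finitely many such $\nu$, so $j_n$ exists for a.a.\ $n$ and $\lim j_n=\infty$. For a.a.\ $n$, we have $\tau\in S_n$, and $v_n$ is admissible in the definition of $P_{\tau,j_n}(Y_n')$. By \eqref{eq:nodouble},
\[
2\varepsilon_n<|[v_n]_\alpha|\le P_{\tau,j_n}(Y_n')\le2\max\{\varepsilon_n,P_{\tau,j_n}(Y_n)\}.
\]
It follows that $P_{\tau,j_n}(Y_n)\ge\frac12|[v_n]_\alpha|$. We can therefore choose
\[
w_n=\sum_{i=1}^lF_i(z,\xi_n')\,g_{y_{i,n}'},\qquad y_{i,n}'\in Y_n,\quad\|\xi_n'\|_\infty\le\rho/2,
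\]
that satisfies \eqref{eq:match}, and satisfies \eqref{eq:dominant} with $j=j_n$. The limit $\xi'=\lim\xi_n'$ has $\|\xi'\|_\infty\le\rho/2$, so each $F_i$ has a convergent expansion around $(0,\xi')$. Hence $(F_i(z,\xi_n'))\in\cR$ and $w\in J$.

By Step 2, $w$ has some order $\mu$. If $\mu\prec\alpha$, then \eqref{eq:dominant} gives $|[\widehat w_n]_\alpha|\ge j_n$, which contradicts (R3). If $\alpha\prec\mu$, then $\lim[\widehat w_n]_\alpha=0$. This contradicts $\rho^{|\mu|}\le\|\widehat w_n\|_\rho\le M|[\widehat w_n]_\alpha|$, which also follows from \eqref{eq:dominant}. So $\mu=\alpha$.

\noindent\textbf{Step 4: repeated division.} Put $v^0=(g_{x_n})\in J'$. We construct families $v^t\in\cR$, and families $w^1,\dots,w^t\in J$ of orders $\alpha_1,\dots,\alpha_t$, such that:
\begin{enumerate}
\item[(i)] $v^t-v^0\in J$;
\item[(ii)] for a.a.\ $n$, no exponent of $v_n^t$ lies in $\bigcup_{i\le t}(\alpha_i+\N^p)$;
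\item[(iii)] for each $i\le t$, the family $(v_n^t/[w_n^i]_{\alpha_i})$ belongs to $\cR$.
\end{enumerate}
These conditions hold for $t=0$. Suppose that they hold for $t$. If $v^t=0$, then \eqref{eq:goal} holds and we stop. Otherwise, let $\alpha_{t+1}$ be the order of $v^t$, and let $c_n=[v_n^t]_{\alpha_{t+1}}$. If $|c_n|\le2\varepsilon_n$ for a.a.\ $n$, then $v_n^t=\varepsilon_n(c_n/\varepsilon_n)\widehat v_n^t$. So \eqref{eq:goal} again holds and we stop.

In the remaining case, $v^t\in J'$ by (i), and Step 3 gives $w^{t+1}\in J$ of order $\alpha_{t+1}$. The ratios
\[
b_n^i=c_n/[w_n^i]_{\alpha_i},\qquad i\le t+1,
\]
are bounded. For $i\le t$ this follows from (iii) and (R3), and for $i=t+1$ it is \eqref{eq:match}.

Represent $\widehat v^t,\widehat w^1,\dots,\widehat w^{t+1}$ by series with a common parameter $\xi_n$. At $\xi=0$, the series for $\widehat w^i$ equals $z^{\alpha_i}$ plus terms with larger exponents. Apply Lemma \ref{lem:division} and substitute $\xi=\xi_n$. This gives
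\[
\widehat v^t=\sum_{i\le t+1}q^i\,\widehat w^i+e,\qquad q^i,e\in\cR,
\]
where $e_n$ has no exponent in $\bigcup_{i\le t+1}(\alpha_i+\N^p)$. Define
\[
v_n^{t+1}=c_ne_n=v_n^t-\sum_{i\le t+1}q_n^i\,b_n^i\,w_n^i .
\]
Condition (i) holds because $q^ib^i\in\cR$ and $w^i\in J$. Condition (ii) holds by the choice of $e$. Condition (iii) holds because $v_n^{t+1}/[w_n^i]_{\alpha_i}=b_n^ie_n$.

By (ii), each $\alpha_{t+1}$ lies outside $\bigcup_{i\le t}(\alpha_i+\N^p)$. By Lemma \ref{lem:dickson}, the construction must stop. This proves \eqref{eq:goal}.

\noindent\textbf{Step 5: the contradiction.} By \eqref{eq:goal}, there are $a^0,\dots,a^l\in\cR$ and points $y_{i,n}\in Y_n$ such that
\[
g_{x_n}=\varepsilon_na_n^0+\sum_{i=1}^la_n^i\,g_{y_{i,n}}\quad\text{for a.a. }n .
\]
Evaluate this identity at $z_n=u_n-u_0$. Since $\lim z_n=0$, (R3) shows that all these series converge absolutely at $z_n$ for a.a.\ $n$, and that $|a_n^i(z_n)|\le A$ for a constant $A$. Therefore
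\[
|g(u_n,x_n)|\le(l+1)A\max\Big\{\varepsilon_n,\ \max_{y\in Y_n}|g(u_n,y)|\Big\}\quad\text{for a.a. }n .
\]
This contradicts \eqref{eq:isrecord}, because $\varepsilon_n>0$ and $\lim L_n=\infty$.
\end{proof}

\subsection{From records to the potential}

Apply Theorem \ref{thm:records} to the analytic function $(u,(x,w))\mapsto w\,g(u,x)$ on $\Theta^2\times(X\times[0,1])$, and let $C$ be the resulting constant. Fix $x_1,\dots,x_K\in X$. Let $\sigma_k$ be the $k$-th term of \eqref{eq:gamma}, and let $u_k$ attain it. Put $a_{k,0}=\lambda$ and $a_{k,i}=g(u_k,x_i)^2$ for $i\ge1$.

Let $E_0,\dots,E_K$ be independent exponential random variables with mean $1$. Call $k\in[K]$ a \emph{record} if
\[
\frac{a_{k,k}}{E_k}\ge C^2\max_{0\le i<k}\frac{a_{k,i}}{E_i}.
\]
If $a_{k,k}>0$, then conditioning on $E_k$ gives
\[
\Pr(k\text{ is a record})=\E\exp\Big(-\frac{C^2E_k}{a_{k,k}}\sum_{0\le i<k}a_{k,i}\Big)
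=\frac{a_{k,k}}{a_{k,k}+C^2\sum_{0\le i<k}a_{k,i}}\ge\frac{\sigma_k}{C^2}.
\]
If $a_{k,k}=0$, then $\sigma_k=0$ and the same bound holds.

Let $E_{\min}=\min_{i\in[K]}E_i$. Set $w_i=\sqrt{E_{\min}/E_i}\in(0,1]$ and $\varepsilon=\sqrt{\lambda E_{\min}/E_0}$. Every record $k$ satisfies
\[
w_k|g(u_k,x_k)|\ge C\max\Big\{\varepsilon,\ \max_{1\le i<k}w_i|g(u_k,x_i)|\Big\}.
\]
By Theorem \ref{thm:records}, applied to the subsequence of records, there are at most $C\log(2+1/\varepsilon)$ of them. The variable $E_{\min}$ is exponential with rate $K$ and independent of $E_0$. Hence $\E[1/\varepsilon]=\frac\pi2\sqrt{K/\lambda}$. By Jensen's inequality,
\[
\sum_{k=1}^K\sigma_k\le C^2\,\E[\#\text{records}]\le C^3\log\big(2+2\sqrt{K/\lambda}\big)\le2C^3\log(2+K/\lambda).
\]
This is the bound on $\Gamma$.

Finally, the $\varepsilon$-eluder dimension is the largest $T$ for which there are $\varepsilon'\ge\varepsilon$ and points $(u_k,x_k)_{k\le T}$ with $\sum_{i<k}g(u_k,x_i)^2\le\varepsilon'^2<g(u_k,x_k)^2$ for all $k$. For such a sequence and $\lambda=\varepsilon^2$, every term of \eqref{eq:gamma} is at least $1/3$. So
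\[
T\le6C^3\log(2+T/\varepsilon^2)\le6C^3\log T+12C^3\log(2+1/\varepsilon),
\]
which implies $T=O(\log(2+1/\varepsilon))$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $f(\theta,(c,w))=\frac12+\frac18w(\theta-c)$ for $\theta,c\in[-1,1]$ and $w\in[0,1]$. A state is a pair $(c,w)$, and its two actions have features $(0,0)$ and $(c,w)$. Rewards are Bernoulli with mean $f(\theta,\cdot)\in[\frac14,\frac34]$.

Put $L=8(N+1)$ and $v=K^{-1/(2L+2)}\le\frac13$. Draw independent uniform signs $e_1,\dots,e_L$, and let $\theta=\sum_je_jv^j$. Divide the first $L\lfloor K/L\rfloor$ episodes into $L$ equal stages. In stage $\ell$, the initial state is
\[
\Big(\sum_{j<\ell}e_jv^j,\ v^{L-\ell}\Big).
\]
The second action then has mean $\frac12+\frac18v^L(e_\ell+ve_{\ell+1}+\cdots)$. So $e_\ell$ determines the better action, and the gap is at least $v^L/16$.

Changing $e_\ell$ does not change the states in stages $1,\dots,\ell$. It changes each reward mean before stage $\ell$ by at most $v^{L+1}/4=1/(4\sqrt K)$. Given the other signs, the two laws of the history before stage $\ell$ thus have KL divergence at most $K\cdot\frac{1}{16K}\cdot\frac{16}3=\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence the first policy of stage $\ell$ picks the worse action with probability at least $\frac14$.

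At most $N$ stages contain a switch between two of their episodes. The expected number of stages spent entirely on the worse action is therefore at least $L/4-N\ge L/8$. Averaged over the signs,
\[
\E[\Reg(K)]\ge\frac L8\cdot\frac K{2L}\cdot\frac{v^L}{16}=\frac1{256}K^{\frac12+\frac1{16N+18}} .
\]
Some choice of signs attains at least this average. \qed

\section{Proofs for Section \ref{sec:smooth}}

\subsection{Proof of upper bounds}

In both cases of Theorem \ref{thm:smoothupper}, there are a constant $B$, a dimension $D=O(M)$, and maps $w:\Theta\to[-1,1]^D$ and $\psi:X\to[-B,B]^D$ such that
\[
|f(\theta,x)-\langle w(\theta),\psi(x)\rangle|\le K^{-1/2}.
\]
For a $C^q$ class, divide $\Theta$ into cubes of side proportional to $K^{-1/(2q)}$, and use the Taylor polynomial in $\theta$ of degree $q-1$ on each cube. For a uniformly analytic class, use a fixed partition into small cubes and Taylor polynomials of degree $O(\log K)$. Cauchy's estimates bound the error and the rescaled coefficients. In both cases, $\psi(x)$ lists the Taylor coefficients for all cubes, and $w(\theta)$ lists the monomials for the cube containing $\theta$, with zeros elsewhere.

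Fix $x_1,\dots,x_K$ and $\lambda\ge1$. Let $\psi_i=\psi(x_i)$ and $\Lambda_k=I/D+\sum_{i\le k}\psi_i\psi_i^\top$. For $u=(\theta,\theta')$ and $y=w(\theta)-w(\theta')$,
\[
y^\top\Lambda_ky\le4+\sum_{i\le k}\big(2g(u,x_i)^2+8/K\big)\le12\Big(\lambda+\sum_{i\le k}g(u,x_i)^2\Big).
\]
Also $g(u,x_k)^2\le2(y^\top\Lambda_ky)(\psi_k^\top\Lambda_k^{-1}\psi_k)+8/K$. So the $k$-th term of \eqref{eq:gamma} is at most $24\,\psi_k^\top\Lambda_k^{-1}\psi_k+8/K$. Since
\[
\psi_k^\top\Lambda_k^{-1}\psi_k=1-\frac{\det\Lambda_{k-1}}{\det\Lambda_k}\le\log\frac{\det\Lambda_k}{\det\Lambda_{k-1}},
\]
we get $\Gamma(K,\lambda)\le24D\log(1+KDB^2)+8=O(M\log K)$. Both kinds of class are Lipschitz in $\theta$, so Proposition \ref{prop:generic} gives Theorem \ref{thm:smoothupper}. \qed

\subsection{Proof of lower bounds}\label{app:smoothlower}

Let $\sinc t=(\sin t)/t$, with $\sinc0=1$. For a function $a:(0,1]\to(0,1]$ and an input $x=(c,t)\in[0,1]^d\times[0,1]$, define
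\[
f(\theta,(c,t))=\frac12+\frac{a(t)}4\prod_{j=1}^d\sinc^2\Big(\frac{\pi(\theta_j-c_j)}t\Big)\quad(t>0),
\qquad f(\theta,(c,0))=\frac12 .
\]
We take $a(t)=t^\gamma$ in case (a), $a(t)=\exp(-\log^2t)$ in case (b), and $a(t)=e^{-1/t}$ in case (c).

\noindent\textbf{Regularity.} Each derivative of $\sinc$ is bounded on $\R$. So a derivative of $f$ of order $i\ge1$ in $\theta$ is $O(a(t)t^{-i})$. In case (a), this tends to $0$ with $t$ for $i\le q$, so the class is $C^q$ in $\theta$.

A derivative of order $i$ of the product, in any of the variables, is $O(t^{-2i})$ on bounded sets. In cases (b) and (c), the function $a$ and all its derivatives vanish at $0$ faster than any power of $t$. Hence $f$, extended by $\frac12$ to $t\le0$, is $C^\infty$.

Finally, $|\sinc\zeta|\le e^{|\mathrm{Im}\,\zeta|}$ for complex $\zeta$. In case (c), each $f(\cdot,x)$ is therefore entire and satisfies $|f|\le\frac34$ whenever $\sum_j|\mathrm{Im}\,\theta_j|\le1/(2\pi)$.

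\noindent\textbf{The instances.} Let $n\ge1$ satisfy $(n+1)^d\ge2(N+1)$. The actions are the points $c$ of the grid $G=\{0,\frac1n,\dots,1\}^d$, and action $c$ has feature $(c,1/n)$. For $\theta\in G$, let the rewards be Bernoulli with mean $f(\theta,(c,1/n))$. This mean is $\frac12+\frac14a(1/n)$ if $c=\theta$, and $\frac12$ otherwise.

Run the algorithm with all means equal to $\frac12$. It plays at most $N+1$ distinct actions, so some $\theta\in G$ is played with probability at most $(N+1)/|G|\le\frac12$. The event that action $\theta$ is never played has the same probability in the instance with parameter $\theta$, because all other actions have the same reward laws there. On this event,
\[
\Reg(K)=\tfrac14K\,a(1/n).
\]
Taking $n=\lceil(2N+2)^{1/d}\rceil$ proves the three parts of Theorem \ref{thm:smoothlower}. \qed

If we instead fix $t=1$ and $a(1)=1$, the class is analytic. The argument with $n=1$ shows that any algorithm with $N\le2^{d-1}-1$ switches has regret $K/4$ with probability at least $\frac12$ on some instance.

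\section{Assisting technical lemmas}

The results in this section are classical. We use that $\R\{z,\xi\}$ is a Noetherian local ring whose maximal ideal $\mathfrak m$ is generated by the variables \citep{ruiz1993}. We also use Krull's intersection theorem: every ideal $\mathfrak a$ of a Noetherian local ring satisfies $\bigcap_N(\mathfrak a+\mathfrak m^N)=\mathfrak a$.

\begin{lemma}[Finitely many coefficients suffice; cf.\ \citealp{denef1988}]\label{lem:finite}
Let $F=\sum_\nu a_\nu(\xi)z^\nu\in\R\{z,\xi\}$. There are a finite set $E\subset\N^p$ and series $B_\nu\in\R\{z,\xi\}$ such that $F=\sum_{\nu\in E}a_\nu B_\nu$.
\end{lemma}

\begin{proof}
Let $\mathfrak a$ be the ideal of $\R\{z,\xi\}$ generated by all the $a_\nu$. Since the ring is Noetherian, finitely many of them generate $\mathfrak a$. For every $N$, we have $F-\sum_{|\nu|<N}a_\nu z^\nu\in\mathfrak m^N$. By Krull's theorem, $F\in\mathfrak a$.
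\end{proof}

\begin{lemma}[Division with parameters; cf.\ \citealp{grauert1972}]\label{lem:division}
Let $F_1,\dots,F_l,G\in\R\{z,\xi\}$. Suppose that each $F_i(z,0)$ equals $z^{\alpha_i}$ plus terms with exponents $\succ\alpha_i$. Then $G=\sum_iA_iF_i+R$ for some $A_i,R\in\R\{z,\xi\}$, where $R$ contains no monomial $z^\alpha\xi^\mu$ with $\alpha\in\bigcup_i(\alpha_i+\N^p)$.
\end{lemma}

\begin{proof}
For $t,s>0$, use the norm $\|\sum c_{\alpha\mu}z^\alpha\xi^\mu\|=\sum|c_{\alpha\mu}|\,t^{\langle\omega,\alpha\rangle}s^{|\mu|}$. The series of finite norm form a Banach algebra inside $\R\{z,\xi\}$. For small $t$ and $s$, it contains $G$ and all the $F_i$.

By dominated convergence, $\|F_i(z,0)-z^{\alpha_i}\|/\|z^{\alpha_i}\|\to0$ as $t\to0$. Fix $t$ so that these ratios are at most $\frac14$. Then fix $s$ so small that $\|F_i-z^{\alpha_i}\|\le\frac12\|z^{\alpha_i}\|$ for all $i$.

Assign each monomial of $G$ to the first $z^{\alpha_i}$ that divides it, or to the remainder if there is none. This gives
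\[
G=\sum_iA_i^0z^{\alpha_i}+R^0,\qquad\sum_i\|A_i^0\|\,\|z^{\alpha_i}\|+\|R^0\|=\|G\|,
\]
where $R^0$ has the required form. Hence $G=\sum_iA_i^0F_i+R^0+G^1$, where $G^1=\sum_iA_i^0(z^{\alpha_i}-F_i)$ has norm at most $\frac12\|G\|$. Repeat with $G^1$, and so on. The quotients and remainders decrease geometrically in norm, and their sums are the required $A_i$ and $R$.
\end{proof}

\begin{lemma}[Dickson's lemma]\label{lem:dickson}
Every infinite sequence $\alpha_1,\alpha_2,\dots$ in $\N^p$ has indices $i<j$ with $\alpha_j\in\alpha_i+\N^p$.
\end{lemma}

\begin{proof}
Every infinite sequence in $\N$ has an infinite nondecreasing subsequence. Pass to such a subsequence in each of the $p$ coordinates in turn.
\end{proof}

\end{document}
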